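\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\va}{\mathbf{a}}\newcommand{\vc}{\mathbf{c}}
\newcommand{\vd}{\mathbf{d}}\newcommand{\vf}{\mathbf{f}}
\newcommand{\vg}{\mathbf{g}}\newcommand{\vh}{\mathbf{h}}
\newcommand{\vr}{\mathbf{r}}\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\cA}{\mathcal{A}}\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}\newcommand{\cR}{\mathcal{R}}
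\newcommand{\cS}{\mathcal{S}}\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{How Many Signs Must Be Random\\ to Break the Square-Root Bottleneck?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kuppinger, Durisi, and B\"olcskei, 2010, broke the square-root bottleneck for sparse vectors in which all phases, but only some positions, are random. We show that no position needs to be random if the goal is a short list containing the support, and we determine, up to logarithmic factors, how many signs can be fixed as well. Consider an $M\times N$ dictionary with coherence $O(1/\sqrt M)$ and bounded spectral norm, and a vector with $n$ nonzero entries, in arbitrary positions and of polynomial dynamic range. Let $n_0$ of these entries be fixed arbitrarily, and let the others be fixed up to independent random signs $\pm1$. If $n(n_0+1)\le M/\mathrm{polylog}(N)$, a randomized polynomial-time decoder finds, with high probability, $n\,\mathrm{polylog}(N)$ positions that include the support. The active columns may be linearly dependent, and the decoder is stable under noise that is independent of the signs. Conversely, for spikes and sines in dimension $M=n_0n_1$, every decoder that lists at most $M/2$ positions fails with constant probability on some vector with $n_0$ fixed entries and $n_1$ randomly signed ones.
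\end{abstract}

\section{Introduction}
Let $\bD\in\C^{M\times N}$ be a dictionary with unit-norm columns $\vd_j$ and coherence $d=\max_{j\ne l}|\vd_j^H\vd_l|$. We observe $\vy=\bD\vx$, possibly in noise, and want to locate the $n$ nonzero entries of $\vx$. The standard tool is \emph{basis pursuit} (BP),
\[
(\mathrm{P1})\qquad \text{minimize }\norm{\vx'}_1\quad\text{subject to }\bD\vx'=\vy ,
\]
which returns every $\vx$ with $n<(1+1/d)/2$~\cite{DE}. A dictionary with $N\ge 2M$ has coherence at least of order $1/\sqrt M$, so this guarantee ends at $n$ of order $\sqrt M$. This is the \emph{square-root bottleneck}.

Sparsity of order $M/\log N$ becomes possible when $\vx$ is random. Tropp~\cite{Tropp} proved this for random positions and random phases. For two orthonormal bases (ONBs), the positions in one basis may be arbitrary~\cite{CR,Tropp}. Kuppinger, Durisi, and B\"olcskei~\cite{KDB} asked where the randomness is really needed. They showed that the positions may be arbitrary inside any sub-dictionary of very small coherence, provided that the other positions and all phases are random.

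In each of these results, the random positions serve to make the active columns well conditioned. Arbitrary positions do not have this property: about $2\sqrt M$ spikes and sines can already be linearly dependent~\cite{DS}. In that case $\vy$ need not determine $\vx$. One can still ask for a short list of columns that contains the support. Such a list yields a sparse representation of $\vy$, it allows denoising, and it yields $\vx$ itself whenever the listed columns are linearly independent. We study how much randomness this task requires.

\paragraph*{Contributions}
Suppose that $\bD$ has bounded spectral norm, that $d=O(1/\sqrt M)$, and that the ratio between the largest and the smallest nonzero magnitude in $\vx$ is polynomial in $N$. Let \emph{all} positions and magnitudes be fixed arbitrarily. Let $n_0$ signs be fixed arbitrarily too, and let the other signs be independent fair coin flips. We give a polynomial-time decoder that, with high probability, lists $n\,\mathrm{polylog}(N)$ positions including the support whenever
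\begin{equation}\label{eq:law}
n\,(n_0+1)\le M/\mathrm{polylog}(N).
\end{equation}
No sub-dictionary of small coherence is required. The decoder is stable under noise that is independent of $\vx$, and a random position can take the place of a random sign.

For $n_0=n$, condition~\eqref{eq:law} is the square-root bottleneck. For $n_0=0$, it allows nearly linear sparsity on every support. We show that the whole tradeoff between these cases is optimal up to logarithmic factors, even for decoders of unlimited complexity. We also show that BP cannot achieve it. For spikes and sines in prime dimension, BP returns a dense vector for almost all sign patterns on a support of size $O(\sqrt{M\log M})$, whereas our decoder leads to exact recovery throughout~\eqref{eq:law}.

The decoder combines iterative soft thresholding~\cite{DDD} with three ideas from other fields. Injecting noise so that the same data can be reused adaptively comes from differential privacy~\cite{Dwork}; see~\cite{CWZ} for a private thresholding iteration. Removing indices along large eigendirections is the filtering principle of robust statistics~\cite{DKK}. Setting aside the columns responsible for ill-conditioning appears in~\cite{KKMR}. Our main task is to choose the columns that are set aside in such a way that the signs of all other entries remain nearly random.

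\paragraph*{Notation}
Vectors and matrices are boldface, and $\norm{\cdot}$ is the spectral norm. Index sets used as subscripts select entries, columns, or submatrices. We write $\bPi_E$ for the orthogonal projection onto a subspace $E$, $\preceq$ for the positive semidefinite order, and $\norm{\vv}_{[k]}=\max_{|\cW|\le k}\norm{\vv_\cW}_2$. For $\tau>0$, $\clip_\tau(\xi)$ is the point nearest to $\xi\in\C$ in the disc of radius $\tau$ around zero, and $\soft_\tau(\xi)=\xi-\clip_\tau(\xi)$. Both maps are odd and $1$-Lipschitz, and they act entrywise on vectors. A \emph{$p$-sample} of a set retains each element independently with probability $p$.

\section{Brief Review of Earlier Results}
We first recall the result of~\cite{KDB}, with its constants suppressed.

\begin{thm}[{\cite[Thm.~2]{KDB}}]\label{thm:KDB}
There is a constant $c>0$ with the following property. Let $N>2$, $s\ge1$, and $\bD=[\bA\ \bB]$, where $\bA$ has coherence $a$ and $\bB$ has $N_b$ columns. Let $\vx$ have $n_a$ arbitrary positions in $\bA$ and $n_b$ uniformly random positions in $\bB$, with jointly continuous values whose phases are independent and uniform on $[0,2\pi)$. If
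\[
n_a\le c\min\Big\{\frac{d^{-2}}{s\log N},\frac1a\Big\},\qquad
n_b\le c\min\Big\{\frac{d^{-2}}{s\log N},\frac{N_b}{\norm{\bA}^2\norm{\bB}^2}\Big\},
\]
then, with probability at least $1-3N^{-s}$, $\vx$ is the unique sparsest representation of $\vy$ and the unique solution of (P1).
\end{thm}

\paragraph*{Interpretation of Theorem~\ref{thm:KDB}}
To make all positions arbitrary one must take $\bA=\bD$, and the condition $n_a\le c/a$ then restores the bottleneck. The same is true of the later versions in~\cite{KDB2,PBS}.

Much more is known for random supports. This includes oracle bounds for the lasso~\cite{CP}, the exact phase transition of BP for a class of deterministic dictionaries~\cite{Chen}, and efficient regression for essentially arbitrary designs~\cite{CMS}. Restricted isometries handle all supports, and explicit ones beyond the bottleneck exist~\cite{BDFKK,KM}, but these are specially constructed dictionaries with no ill-conditioned small sub-dictionary. The earlier result closest to our setting is that of Schnass and Vandergheynst~\cite{SV}. Under random signs, one step of thresholding finds an arbitrary support of size up to order $d^{-2}/(R^2\log N)$, where $R$ is the ratio of the largest to the smallest nonzero magnitude. For $d$ of order $1/\sqrt M$, this no longer breaks the bottleneck once $R\ge M^{1/4}$. Our bound depends on $R$ only through $\log R$.

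\section{Main Results}
Let $N\ge2$, $1\le n\le N$, and $\norm{\bD}^2\le\rho$; note that $\rho\ge1$. We call a complex random variable $\xi$ \emph{balanced} if the laws of $\xi$ and $-\xi$ have total variation distance at most $1/(32\rho)$. A fixed number with a fair random sign is balanced. So is a number with a uniform phase, and so is any variable that is nonzero with probability at most $1/(32\rho)$.

\begin{thm}\label{thm:main}
There is an absolute constant $C_0$ with the following property. Let $\vx\in\C^N$ have independent entries that are bounded by $\Delta$ in modulus and vanish outside an \emph{arbitrary} fixed set $\cS$ with $|\cS|\le n$. Assume that all but at most $n_0$ entries are balanced. Fix $s\ge1$, $\nu>0$, and an even integer
\[
Q\ge C_0\big(\rho+s\log N+\log(1+\Delta/\nu)\big),
\]
put $m=Q^{15}n$, and suppose that
\begin{equation}\label{eq:cond}
n\,(n_0+1)\,d^2\le Q^{-27}.
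\end{equation}
Let $\vy=\bD\vx+\vw$, where $\vw$ is a fixed vector whose projection onto the span of any $m$ or fewer columns has norm at most $\nu$. (For instance, $\norm{\vw}_2\le\nu$.) Then, with probability at least $1-N^{-s}$, the decoder below returns a set $\Lambda$ with
\begin{equation}\label{eq:concl}
|\Lambda|\le m\qquad\text{and}\qquad\norm{\vx_{\Lambda^c}}_2\le128\sqrt\rho\,\nu .
\end{equation}
The number of operations is polynomial in $M$, $N$, and $Q$.\footnote{We count arithmetic operations, Hermitian eigendecompositions, and draws of Gaussian and Bernoulli variables. The decoder is given $\bD$, $\vy$, and the parameters $n,n_0,\rho,\Delta,\nu,Q$. It does not know $\cS$, the laws of the entries, or which entries are balanced.}
\end{thm}

\paragraph*{The decoder}
Set
\[
L=\lceil\log_2(2+N\Delta/\nu)\rceil,\quad
\tau_t=2^{L-t}\cdot64\nu\sqrt{\rho/n},\quad
k=Q^4n,\quad p=Q^{-3},\quad
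\theta=\frac{Q^{-11}}{n_0+1},\quad \epsilon=4^{-L}.
\]
The decoder maintains an estimate $\hat\vx$ and a growing set $\cT$ of indices that have been set aside. The columns in $\cT$ are suppressed by the regularized projection
\[
\bP_\cT=(\bI+\epsilon^{-1}\bD_\cT\bD_\cT^H)^{-1}
=\bI-\bD_\cT(\epsilon\bI+\bD_\cT^H\bD_\cT)^{-1}\bD_\cT^H .
\]
Start with $\hat\vx=\mathbf0$ and $\cT=\cV_0=\varnothing$. For $t=1,\dots,L$, perform the following round.
\begin{enumerate}
\item \emph{Close.} While some $j\notin\cT$ has $\vd_j^H\bP_\cT\vd_j<1-\theta$, add the smallest such $j$ to $\cT$. Then put $\cR_t=\cT^c$ and $\vf_j=\bP_\cT\vd_j/(\vd_j^H\bP_\cT\vd_j)$ for $j\in\cR_t$. Let $\bH$ be the matrix indexed by $\cR_t\times\cR_t$ with zero diagonal and $H_{jl}=-\vf_j^H\vd_l$ for $j\neq l$. These objects stay fixed for the rest of the round.

\item \emph{Estimate.} With fresh independent $g_j\sim\mathcal{CN}(0,1)$, compute
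\[
r_j=\hat x_j+\vf_j^H(\vy-\bD_{\cR_t}\hat\vx_{\cR_t})+Q^{-3}\tau_tg_j,\qquad j\in\cR_t .
\]
Put $\hat\vx_{\cR_t}=\soft_{\tau_t}(\vr)$ and $\cV_t=\{j\in\cR_t:|r_j|>\tau_t/2\}$. Abort if $|\cV_t|>k$.

\item \emph{Filter.} Draw a $p$-sample $\cA_0$ of $\cV_{t-1}\setminus\cT$ and add it to $\cT$. Put $\vh_j=(\bH_{j,\cA_0})^H$ for $j\in\cR_t$, and $E_0=\C^{\cA_0}$. For $i=1,2,\dots$, as long as $E_{i-1}\ne\{\mathbf 0\}$:
\begin{enumerate}
\item add to $\cT$ every $j\in\cR_t$ with $\norm{\bPi_{E_{i-1}}\vh_j}_2^2>Q^{-7}\dim(E_{i-1})/(2k)$;
\item draw a $p$-sample $\cA_i$ of $\cV_t\setminus\cT$ and add it to $\cT$;
\item let $E_i$ be the span of the eigenvectors of $\bPi_{E_{i-1}}\big(\sum_{j\in\cA_i}\vh_j\vh_j^H\big)\bPi_{E_{i-1}}$ whose eigenvalues exceed $Q^{-7}$.
\end{enumerate}
\end{enumerate}
Return $\Lambda=\cT\cup\cV_L$.

To see the purpose of Step~3, suppose that the entries of $\vx$ on $\cS$ are random signs and that $\bD\vz\approx\mathbf0$ for a sign vector $\vz$ on $\cS$. Then $\vx+\vz$ nearly explains $\vy$ and vanishes on about half of $\cS$. A decoder that sets aside the visible half is left with entries whose signs are no longer random. Our decoder sets aside only a small sample on the basis of visibility. It uses the sample to learn the directions responsible for the ill-conditioning, and then treats visible and hidden indices alike.

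\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
The core of the argument is the following lemma, proved in Appendix~\ref{app:main}.

\begin{lem}\label{lem:main}
Under the assumptions of Theorem~\ref{thm:main}, the loop in Step~3 makes at most $1+\log_2N$ passes, and $|\cT|\le m/2$ at all times. With probability at least $1-N^{-s}$, the decoder does not abort and, at the end of every round $t$,
\begin{equation}\label{eq:inv}
\norm{(\hat\vx-\soft_{\tau_t}(\vx))_{\cT^c}}_2\le\tau_t\sqrt n .
\end{equation}
\end{lem}

Since $L\le Q$ and Step~1 adds at most $N$ indices, the operation count follows. On the event in the lemma, $|\Lambda|\le m/2+k\le m$. The final estimate vanishes outside $\Lambda$, so~\eqref{eq:inv} gives
\[
\norm{\vx_{\Lambda^c}}_2\le\norm{\soft_{\tau_L}(\vx)_{\Lambda^c}}_2+\norm{\clip_{\tau_L}(\vx)}_2\le2\tau_L\sqrt n=128\sqrt\rho\,\nu .
\]
This is~\eqref{eq:concl}.
\end{IEEEproof}

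The product in~\eqref{eq:cond} cannot be avoided. Let $\bF$ be the unitary $M\times M$ Fourier matrix. The dictionary $[\bI\ \bF]$ of spikes and sines has $d=1/\sqrt M$ and squared spectral norm $2$. The following converse rests on the Dirac comb of~\cite{DS}.

\begin{thm}\label{thm:conv}
Let $M=n_0n_1$ and $\bD=[\bI\ \bF]$. Consider any decoder, randomized or not, that maps $\vy=\bD\vx$ to at most $M/2$ indices. There is a vector $\vx$ with $n_0+n_1$ nonzero entries, of which $n_0$ are fixed and $n_1$ are fixed up to independent fair signs, such that the output fails to contain the support with probability at least $1/2-2/M$. All nonzero magnitudes lie in $[1,2M^2]$.
\end{thm}

\begin{IEEEproof}
The $n_1$ sines whose frequencies are multiples of $n_0$ span the sequences of period $n_1$. Give them independent coefficients, uniform on the square $\{|\re\xi|,|\im\xi|\le M^2\}$, and call the resulting signal $\vy_0$. Let $\cC_1,\dots,\cC_{n_1}$ be the residue classes modulo $n_1$ among the spike positions. Each has $n_0$ elements. The output on $\vy_0$ contains at most half of these classes, so some $\cC_i$ fails to be contained in it with probability at least $1/2$.

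Now add unit spikes on $\cC_i$. Their sum has period $n_1$, and its coefficients in the $n_1$ sines have modulus $n_0/\sqrt M$. Hence the law of the new signal is within total variation distance $n_1n_0/M^{5/2}\le1/M$ of the law of $\vy_0$. Also, the probability that some random coefficient has modulus below $1$ is at most $1/M$. With probability at least $1/2-2/M$, therefore, all magnitudes lie in $[1,2M^2]$ and the output misses part of the support. The coefficients are symmetric, so conditioning on their values up to sign gives the required vector.
\end{IEEEproof}

\paragraph*{Interpretation of Theorems~\ref{thm:main} and~\ref{thm:conv}}
Let $\rho$ and $s$ be bounded and $d=O(1/\sqrt M)$. This covers incoherent tight frames of bounded redundancy and unions of a bounded number of mutually unbiased ONBs.
\begin{enumerate}
\renewcommand{\labelenumi}{\roman{enumi})}
\item \emph{Exact representation.} Let $\vw=\mathbf0$, and let the nonzero magnitudes lie in $[\Delta/R,\Delta]$ with $R$ polynomial in $N$. Take $\nu=\Delta/(129\sqrt\rho R)$ and $Q=O(\log N)$. If $n(n_0+1)\le cM/\log^{27}N$, then with high probability $\Lambda$ contains the support and has $O(n\log^{15}N)$ elements. Solving a linear system on $\Lambda$ gives an exact representation of $\vy$ with at most that many terms.

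\item \emph{Optimality.} For $n_0\le n_1$, the vectors in Theorem~\ref{thm:conv} have $n(n_0+1)d^2\le4$. Thus~\eqref{eq:cond} is optimal up to the power of $Q$, along the whole range from $n\approx\sqrt M$ to $n\approx M$.

\item \emph{Denoising.} Let $\tilde\vy$ be the projection of $\vy$ onto the span of $\bD_\Lambda$. By~\eqref{eq:concl},
\[
\norm{\tilde\vy-\bD\vx}_2\le\sqrt\rho\,\norm{\vx_{\Lambda^c}}_2+\nu\le129\rho\nu .
\]
Suppose that $\vw\sim\mathcal{CN}(\mathbf0,\sigma^2\bI)$ is independent of $\vx$. Choose $Q$ with $\sigma$ in place of $\nu$, and set $\nu^2=\sigma^2mQ$. By a Chernoff bound and a union bound, the hypothesis on $\vw$ fails with probability at most $(2N)^me^{-mQ/2}\le N^{-s}$. Under~\eqref{eq:cond}, the squared error is thus at most $Q^{18}\sigma^2n$ with probability at least $1-2N^{-s}$. For polynomial $\Delta/\sigma$, this is the oracle rate $\sigma^2n$ up to logarithmic factors, on every support.

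\item \emph{Random positions in place of random signs.} Suppose that $n_b$ further entries occupy a uniformly random subset of a separate pool of at least $32\rho n_b$ indices, with the value at each index fixed beforehand. First draw $n'=\lceil32\rho n_b\rceil$ candidates from the pool and condition on them. Activating each candidate independently with probability $n_b/n'$ gives balanced entries. The most likely number of active candidates is $n_b$, and conditioning on this number gives the required model. So Theorem~\ref{thm:main} applies with $n$ increased by $n'$ and with failure probability $(N+1)N^{-s}$.
\end{enumerate}
In short, an entry needs a random sign or a random position, but not both, and about $M/n$ entries may have neither.

Where Theorem~\ref{thm:KDB} applies, it loses fewer logarithms and identifies $\vx$ itself. We have not optimized the exponents $15$ and $27$. Since $Q\ge\rho$, Theorem~\ref{thm:main} says nothing about dictionaries of very large norm, such as the union of $M+1$ ONBs considered in~\cite{KDB}.

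\paragraph*{A simple dictionary that separates the decoder from BP}
Let $M$ be prime and $\bD=[\bI\ \bF]$. By Tao's uncertainty principle~\cite{Tao}, every nonzero vector in the kernel of $\bD$ has at least $M+1$ nonzero entries. The linear system in~i) therefore has $\vx$ as its only solution. Hence noiseless vectors with random signs and polynomial dynamic range are recovered exactly, with high probability, on \emph{every} support of size at most $cM/\log^{27}M$. BP behaves differently.

\begin{prop}\label{prop:BP}
For every large prime $M$ there is a set $\cS$ of $O(\sqrt{M\log M})$ columns of $[\bI\ \bF]$ with the following property. Let $\vx$ be real with support $\cS$, arbitrary fixed magnitudes, and independent fair signs. With probability $1-O(M^{-1/4})$, every solution of (P1) has more than $M-|\cS|$ nonzero entries.
\end{prop}

\begin{IEEEproof}
For $j$ modulo $M$, put $\gamma_j=\sum_{l\equiv j}e^{-\pi l^2/M}$, where $l$ runs over the integers. Poisson summation gives $\bF\bm\gamma=\bm\gamma$, so $\vz=[\bm\gamma^T\ {-\bm\gamma^T}]^T$ lies in the kernel of $\bD$. Let $\cS$ consist of the indices $|j|\le\lceil\sqrt{M\log M}\rceil$ in both bases. Then
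\[
\norm{\vz_{\cS^c}}_1\le4\int_{\sqrt{M\log M}}^\infty e^{-\pi u^2/M}\,\mathrm{d}u\le M^{-2}.
\]
If $\vx$ solves (P1), perturbing it along $\pm\vz$ shows that $|\sum_{j\in\cS}\operatorname{sgn}(x_j)z_j|\le M^{-2}$. The Littlewood--Offord inequality~\cite{Erdos} states that a randomly signed real sum with $q$ terms of modulus at least $\alpha$ falls in a given interval of length less than $2\alpha$ with probability $O(q^{-1/2})$. Here we can take $\alpha=e^{-\pi}$ and $q\ge\sqrt M$. So $\vx$ solves (P1) with probability $O(M^{-1/4})$. By~\cite{Tao}, every other feasible vector has more than $M-|\cS|$ nonzero entries.
\end{IEEEproof}

\appendices
\section{Proof of Lemma~\ref{lem:main}}\label{app:main}
Put $J=1+\lfloor\log_2N\rfloor$. By the choice of $C_0$, each of $\rho$, $L$, and $J$ is at most an arbitrarily small fixed fraction of $Q$. We use this without further comment. Let $\cS_0\subseteq\cS$ index the entries that are not balanced, and put
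\[
\eta^2=Q^{-10}/(n_0+1).
\]
We also use the following counting bound: if $\norm{\vv}_{[k]}\le\alpha$ and $\alpha^2/\beta^2<k$, then at most $\alpha^2/\beta^2$ entries of $\vv$ exceed $\beta$ in modulus.

\subsection{Deterministic estimates}
Consider $\bP=\bP_\cT$ at the end of Step~1. The matrix $\bD_{\cR_t}^H\bP\bD_{\cR_t}$ lies between $\mathbf0$ and $\rho\bI$, and its diagonal entries lie in $[1/2,1]$. Hence
\begin{equation}\label{eq:Hnorm}
\norm{\bH}\le2\rho .
\end{equation}
For $j\in\cR_t$ we have $\norm{(\bI-\bP)\vd_j}_2^2\le\vd_j^H(\bI-\bP)\vd_j\le\theta$. Write $\vd_l^H\bP\vd_j=\vd_l^H\vd_j-\vd_l^H(\bI-\bP)\vd_j$. For every $\cW\subseteq\cR_t$ with $|\cW|\le k$, this and~\eqref{eq:cond} give
\begin{equation}\label{eq:rows}
\max\big\{\norm{\bH_{j,\cW}}_2^2,\ \norm{\bH_{\cW,j}}_2^2\big\}\le8kd^2+8\rho\theta\le\eta^2 .
\end{equation}

The matrix in Step~3c has trace at most $Q^{-7}\dim(E_{i-1})/2$, because $|\cA_i|\le k$ and the elements of $\cA_i$ survived Step~3a. So $E_i\subseteq E_{i-1}$ and $\dim E_i\le\dim(E_{i-1})/2$, and there are at most $J$ passes. By~\eqref{eq:Hnorm}, $\sum_j\norm{\bPi_{E_{i-1}}\vh_j}_2^2\le4\rho^2\dim E_{i-1}$, so Step~3a adds at most $8\rho^2Q^7k$ indices. Over all rounds, Step~3 therefore adds at most $L(2k+8J\rho^2Q^7k)\le m/4$ indices.

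To count the indices added in Step~1, let $\bG=(\epsilon\bI+\bD_\cT^H\bD_\cT)/(1+\epsilon)$. Adding $j$ to $\cT$ multiplies $\det\bG$ by $(\epsilon+\vd_j^H\bP_\cT\vd_j)/(1+\epsilon)$. This factor is always at most $1$, and in Step~1 it is at most $e^{-\theta/2}$. Every eigenvalue $\lambda$ of $\bG$ is at least $\epsilon/(1+\epsilon)$. Considering $\lambda\ge1/2$ and $\lambda<1/2$ separately, we get $\lambda-1-\log\lambda\le8L(\lambda-1)^2$. Since $\bG$ has unit diagonal, summing over the eigenvalues yields
\[
-\log\det\bG\le8L\tr\big((\bG-\bI)^2\big)\le8L|\cT|^2d^2 .
\]
If the number of additions in Step~1 ever reached $m/4$, then at that moment $m\theta/8\le8L(m/2)^2d^2$, that is, $\theta\le16Lmd^2$. But~\eqref{eq:cond} says that $md^2\le\theta/Q$. This contradiction proves $|\cT|\le m/2$.

Next we derive the error recursion. In round $t$, define on $\cR_t$
\[
\vz_t=\vr-\vx,\qquad
\vu_t=\soft_{\tau_t}(\vx+\vz_t)-\soft_{\tau_t}(\vx),\qquad
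\vc_t=\clip_{\tau_t}(\vx).
\]
After Step~2 we have $\hat\vx-\vx=\vu_t-\vc_t$ on $\cR_t$. This also holds for $t=0$ with $\vz_0=\vu_0=\mathbf0$, because $\tau_0\ge\Delta$. Since $\vf_j^H\vd_j=1$,
\begin{equation}\label{eq:rec}
\vz_t=\bar\vz_t+Q^{-3}\tau_t\vg,\qquad
\bar\vz_t=\bH\vu_{t-1}-\bH\vc_{t-1}+\bm\omega .
\end{equation}
Here vectors multiplied by $\bH$ are restricted to $\cR_t$, and $\omega_j=\vf_j^H(\bD_\cT\vx_\cT+\vw)$ with $\cT=\cR_t^c$.

We have $\norm{\bP\bD_\cT}\le\sqrt\epsilon/2$, so $\norm{\bP\bD_\cT\vx_\cT}_2\le\nu$. For $|\cW|\le k$, the columns of $\bP\bD_\cW$ lie in the span of the at most $m$ columns indexed by $\cT\cup\cW$, so $\norm{\bD_\cW^H\bP\vw}_2\le\sqrt\rho\,\nu$. Therefore
\begin{equation}\label{eq:omega}
\norm{\bm\omega}_{[k]}\le4\sqrt\rho\,\nu\le\tau_t\sqrt n/16 .
\end{equation}
Finally, put
\[
\cZ_t=\{j\in\cR_t:|z_{t,j}|>\tau_t/2\},\qquad
\cB_t=\cV_t\cup\cZ_t,\qquad
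\cW_t=(\cS\cap\cR_t)\cup\cZ_t ,
\]
with $\cZ_0=\cB_0=\varnothing$. Then $\cB_t\subseteq\cW_t$. If $j\in\cR_t\setminus\cB_t$, both $|x_j+z_{t,j}|$ and $|x_j|$ are at most $\tau_t$. Hence
\begin{equation}\label{eq:u}
\vu_t\text{ is supported on }\cB_t,\qquad|u_{t,j}|\le|z_{t,j}| .
\end{equation}

\subsection{The remaining entries stay nearly random}
For the analysis, we \emph{halt} the run immediately after computing $\vr$ in the first round in which
\begin{equation}\label{eq:halt}
\norm{(\vz_t)_{\cW_t}}_2>5\rho\tau_t\sqrt n .
\end{equation}
We will show that this is unlikely to happen. If the run does not halt in round $t$, then $|\cW_t|\le n+100\rho^2n\le k$, so it does not abort in that round either.

The \emph{record} of the run consists of the sets $\cW_t$, the vectors $(\vz_t)_{\cW_t}$, and the samples, in order of appearance. It is a device of the proof and is not available to the decoder. The record determines $\cT$, $\bH$, $\cZ_t$, the spaces $E_i$, and whether the run has halted. Together with $\vx$, it also determines $\cV_t$ and $\hat\vx_{\cR_t}$, because $\cV_t\subseteq\cW_t$ and $\hat\vx$ vanishes on $\cR_t\setminus\cW_t$. Thus $\bar\vz_t$ is a function of $\vx$ and the earlier record.

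Call a vector \emph{admissible} if it is supported on $\cS$ and its entries are bounded by $\Delta$. For every admissible $\vx$ and every record that has not halted before round $t$, equations~\eqref{eq:Hnorm} and~\eqref{eq:rec}--\eqref{eq:u} give
\begin{equation}\label{eq:crude}
\norm{\bar\vz_t}_{[k]}\le2\rho(5\rho+1)\tau_{t-1}\sqrt n+\tau_t\sqrt n/16\le25\rho^2\tau_t\sqrt n .
\end{equation}

An \emph{instant} is either the end of Step~1 in a given round, or the moment just before a given sample $\cA_i$ of a given round is drawn. There are at most $L(J+2)$ instants. At a given instant, $Y$ denotes the record so far and $\cT$ the current set. Assertions about an instant are made only on the event that it is reached.

\begin{lem}\label{lem:priv}
Fix an instant and $j\in\cS$. Let $\vx,\vx'$ be fixed admissible vectors that differ only in entry $j$, and let $Y,Y'$ be their records. Let $\Psi$ be a $[0,1]$-valued function of the record that vanishes unless the instant is reached with $j\notin\cT$. Then
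\[
\Ex\Psi(Y)\le e^{1/Q}\Ex\Psi(Y')+\delta,\qquad\delta=(2NL+1)e^{-Q}.
\]
\end{lem}

\begin{IEEEproof}
We may end both runs as soon as $j$ enters $\cT$. Fix a common record up to Step~2 of round $t$, with $j\in\cR_t$. The previous error in coordinate $j$ is
\[
\hat x_j-x_j=z_{t-1,j}-\clip_{\tau_{t-1}}(x_j+z_{t-1,j}),
\]
and $z_{t-1,j}$ is determined by the record. Replacing $x_j$ by $x_j'$ changes this error by at most $2\tau_{t-1}=4\tau_t$. It changes neither the other errors nor $\bm\omega$. Hence
\begin{equation}\label{eq:shift}
\bar\vz_t(\vx)-\bar\vz_t(\vx')=\beta\,\bH_{\cR_t,j},\qquad|\beta|\le4\tau_t .
\end{equation}

Let $\cU$ consist of $\cS\cap\cR_t$ and the indices at which $\bar\vz_t(\vx)$ exceeds $\tau_t/4$ in modulus. We use this same rule, based on $\vx$ and the record, in both runs. By~\eqref{eq:crude}, $|\cU|\le n+10^4\rho^4n\le k$. By~\eqref{eq:rows} and~\eqref{eq:shift}, the entries of both $\bar\vz_t(\vx)$ and $\bar\vz_t(\vx')$ outside $\cU$ are at most $\tau_t/3$ in modulus. Except with probability $NLe^{-Q}$, all Gaussians in a run satisfy $|g_l|\le\sqrt Q$, and then $\cZ_t\subseteq\cU$ in every round. Modify both runs by setting $\vz_t$ to zero outside $\cU$. This changes the law of each record by at most $NLe^{-Q}$ in total variation.

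Enlarge the records of the modified runs to include all of $(\vz_t)_\cU$. On the event $j\notin\cT$, their likelihood ratio is a product of sampling factors and Gaussian factors. The sets being sampled differ at most in $j$, which is not drawn, so each sampling factor is at most $(1-p)^{-1}$. There are at most $L(J+1)$ such factors, and their product is at most $e^{1/(2Q)}$.

Under the run with input $\vx$, the Gaussian factor of round $t$ is
\[
\exp\big(2\re(\va_t^H\vg_\cU)+\norm{\va_t}_2^2\big),\qquad\va_t=Q^3\beta\,\bH_{\cU,j}/\tau_t .
\]
The vector $\va_t$ is determined before $\vg$ is drawn, and $\norm{\va_t}_2\le4Q^3\eta\le4Q^{-2}$ by~\eqref{eq:rows}. Set $\va_t=\mathbf0$ after the run has ended. Then $\sum_t\norm{\va_t}_2^2\le1/(4Q)$. The terms $2\re(\va_t^H\vg_\cU)$ are conditionally centered Gaussians of variance at most $32Q^{-4}$. Their sum exceeds $1/(4Q)$ with probability at most $\exp(-Q^2/(1024L))\le e^{-Q}$. Outside this event the likelihood ratio is at most $e^{1/Q}$. Undoing the two modifications proves the claim with an additive error of at most $(NL+1+e^{1/Q}q')e^{-Q}$, where $q'e^{-Q}$ is the probability that the modification alters the second record. An alteration requires some $|g_l|>Q^3/6$, so $q'e^{-Q}\le NLe^{-Q^6/36}$, and the error is at most $\delta$.
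\end{IEEEproof}

We return to random $\vx$. Let $\mu_j$ be the law of $x_j$, and let $\vx_{<j}=(x_1,\dots,x_{j-1})$.

\begin{lem}\label{lem:post}
Fix an instant, $j\in\cS$, and a measurable function $\psi(\xi;Y,\vx_{<j})$ with values in $[0,1]$. Except with probability $Q\delta$, either $j\in\cT$ or
\[
\Ex[\psi(x_j;Y,\vx_{<j})\mid Y,\vx_{<j}]\le\bar\psi+3/Q,
\qquad\text{where }\bar\psi=\int\psi(\xi;Y,\vx_{<j})\,\mathrm d\mu_j(\xi).
\]
\end{lem}

\begin{IEEEproof}
Let $\chi(Y,\vx_{<j})$ be the indicator of the exceptional event. Let $Y'$ be the record of a run in which $x_j$ is replaced by an independent copy. The pair $(Y',\vx_{<j})$ has the law of $(Y,\vx_{<j})$ and is independent of $x_j$. Condition on both inputs, apply Lemma~\ref{lem:priv} to $\Psi(\cdot)=\chi(\cdot,\vx_{<j})\psi(x_j;\cdot,\vx_{<j})$, and average. Since $e^{1/Q}\le1+2/Q$, we obtain
\[
\Ex[\chi\,(\bar\psi+3/Q)]\le\Ex[\chi\,\psi]\le\Ex[\chi\,(\bar\psi+2/Q)]+\delta .
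\]
Thus $\Ex\chi\le Q\delta$.
\end{IEEEproof}

From now on, an event is called \emph{negligible} if its probability is at most $N^2Q^2e^{-Q}$. This allows for $4N$ applications of Lemma~\ref{lem:post} and a further failure probability of $4Ne^{-Q}$.

\subsection{The clipped part}
We claim that, outside a negligible event,
\begin{equation}\label{eq:clip}
\norm{\bH\vc_{t-1}}_{[k]}\le\tau_t\sqrt n/4 .
\end{equation}
Take the instant at the end of Step~1 of round $t$, so that $Y$ determines $\bH$. Write $\tau=\tau_{t-1}$ and $\vc=\vc_{t-1}$, and put $b_j=\Ex[c_j\mid Y,\vx_{<j}]$ for $j\in\cR_t$. These numbers vanish outside $\cS$. We split $\vc$ into three parts.

First, since $\clip_\tau$ is odd, a balanced entry satisfies $|\Ex\clip_\tau(x_j)|\le\tau/(32\rho)$. Apply Lemma~\ref{lem:post} to the four functions $(1\pm\re\clip_\tau(\xi)/\tau)/2$ and $(1\pm\im\clip_\tau(\xi)/\tau)/2$. It gives $|b_j|\le\tau/(32\rho)+9\tau/Q$ for all $j\in\cR_t\setminus\cS_0$. By~\eqref{eq:Hnorm}, these $b_j$ contribute a vector of Euclidean norm at most $(1/16+18\rho/Q)\tau\sqrt n$ to $\bH\vc$.

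Second, by~\eqref{eq:rows} and the Cauchy--Schwarz inequality, the $b_j$ with $j\in\cS_0$ contribute at most $\eta\sqrt{n_0}\,\tau\le Q^{-5}\tau$ to each entry.

Third, given $Y$, each sum $\sum_{j\in\cS\cap\cR_t}H_{lj}(c_j-b_j)$ is a martingale with increments bounded by $2\tau|H_{lj}|$. Apply Azuma's inequality to its real and imaginary parts and use~\eqref{eq:rows}. All these sums have modulus at most $2Q^{-4}\tau$, except with probability $4Ne^{-Q^2/8}$.

As $\sqrt k=Q^2\sqrt n$, the three parts give $\norm{\bH\vc}_{[k]}\le(1/16+18\rho/Q+3Q^{-2})\tau\sqrt n\le\tau\sqrt n/8$. This is~\eqref{eq:clip}.

\subsection{The filter}
The decoder samples from $\cV_t$, but the error $\vu_t$ lives on the larger set $\cB_t$. The next lemma shows that a sample also represents the hidden indices.

\begin{lem}\label{lem:cover}
Consider the instant just before a sample $\cA$ is drawn from $\cV_{t'}\setminus\cT$. Let $\vv_j$, $j\notin\cT$, be vectors of a common dimension at most $N$ that are determined by $Y$ and satisfy $\norm{\vv_j}_2\le\eta$. Outside a negligible event,
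\[
\sum_{j\in\cB_{t'}\setminus\cT}\vv_j\vv_j^H\preceq20Q^3\Big(\sum_{j\in\cA}\vv_j\vv_j^H+Q^{-9}\bI\Big).
\]
\end{lem}

\begin{IEEEproof}
We use the method of Ahlswede and Winter~\cite{AW}. Let $X_j\in\{0,1\}$ be adapted to a filtration whose initial $\sigma$-field determines the $\vv_j$. Let $q_j$ be the conditional mean of $X_j$ given the past, and put $\bM_j=(q_j/2-X_j)\vv_j\vv_j^H/\eta^2$. For $\alpha,q\in[0,1]$ we have $e^{\alpha q/2}(1-q+qe^{-\alpha})\le1$. So the conditional mean of $e^{\bM_j}$ is at most $\bI$. The Golden--Thompson inequality $\tr e^{\bM+\bM'}\le\tr(e^{\bM}e^{\bM'})$ then gives $\Ex\tr\exp(\sum_j\bM_j)\le N$. By Markov's inequality, except with probability $Ne^{-Q}$,
\begin{equation}\label{eq:AW}
\frac12\sum_jq_j\vv_j\vv_j^H\preceq\sum_jX_j\vv_j\vv_j^H+Q\eta^2\bI .
\end{equation}

First condition on $Y$ and reveal the entries of $\vx$ in order. For $j\in\cZ_{t'}\setminus\cT$, let $X_j$ indicate that $j\in\cV_{t'}$. If $j\notin\cS$, then $q_j=1$. If $j\in\cS\setminus\cS_0$, let $\psi(\xi)$ indicate that $|\xi+z_{t',j}|\le\tau_{t'}/2$. Because $|z_{t',j}|>\tau_{t'}/2$, we have $\psi(\xi)+\psi(-\xi)\le1$. Since $x_j$ is balanced, $\bar\psi\le1/2+1/64$. Lemma~\ref{lem:post} therefore gives $q_j\ge1/4$ outside its exceptional event. The indices in $\cS_0$ contribute at most $n_0\eta^2\bI$. Thus~\eqref{eq:AW} yields
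\[
\sum_{j\in\cZ_{t'}\setminus\cT}\vv_j\vv_j^H\preceq8\sum_{j\in\cV_{t'}\setminus\cT}\vv_j\vv_j^H+(8Q+n_0)\eta^2\bI .
\]
Next condition on $Y$ and $\vx$. For $j\in\cV_{t'}\setminus\cT$, let $X_j$ indicate that $j\in\cA$, so that $q_j=Q^{-3}$. Now~\eqref{eq:AW} yields
\[
\sum_{j\in\cV_{t'}\setminus\cT}\vv_j\vv_j^H\preceq2Q^3\Big(\sum_{j\in\cA}\vv_j\vv_j^H+Q\eta^2\bI\Big).
\]
Combine the two bounds and use $(18Q^4+8Q+n_0)\eta^2\le20Q^{-6}$.
\end{IEEEproof}

Suppose that the run has not halted in round $t$ or earlier. Let $\cB'$ be the part of $\cB_t$ that lies outside $\cT$ at the end of round $t$. We claim that, outside at most $J+1$ negligible events,
\begin{equation}\label{eq:filter}
\norm{\bH_{\cB',\,\cB_{t-1}\cap\cR_t}}\le1/4 .
\end{equation}
For $i\ge1$, apply Lemma~\ref{lem:cover} to the sample $\cA_i$ and the vectors $\vh_j$. These are determined by the record, and their norms are at most $\eta$ by~\eqref{eq:rows}. If $\va\in E_{i-1}$ is orthogonal to $E_i$, then $\sum_{j\in\cA_i}|\vh_j^H\va|^2\le Q^{-7}\norm{\va}_2^2$ by Step~3c. Since $\cT$ only grows, the lemma gives
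\[
\norm{\bH_{\cB',\cA_0}\va}_2^2\le20Q^3(Q^{-7}+Q^{-9})\norm{\va}_2^2\le40Q^{-4}\norm{\va}_2^2 .
\]
Every vector in $E_0$ is an orthogonal sum of at most $J$ such vectors. The triangle and Cauchy--Schwarz inequalities therefore give $\norm{\bH_{\cB',\cA_0}}^2\le40JQ^{-4}$. If $\cA_0$ is empty, this norm is zero.

Now apply Lemma~\ref{lem:cover} to the sample $\cA_0$ and the columns $\vv_l=\bH_{\cW_t,l}$. At that instant $\cT=\cR_t^c$ and $\cW_t$ is already in the record, and~\eqref{eq:rows} applies because $|\cW_t|\le k$. Testing the resulting inequality on vectors supported on $\cB'\subseteq\cW_t$ gives
\[
\norm{\bH_{\cB',\,\cB_{t-1}\cap\cR_t}}^2\le20Q^3\big(40JQ^{-4}+Q^{-9}\big)\le1/16 ,
\]
which proves~\eqref{eq:filter}.

\subsection{Completion of the proof}
Exclude the negligible events behind~\eqref{eq:clip} and~\eqref{eq:filter} in all rounds, and the event that some Gaussian has $|g_j|>\sqrt Q$. Their total probability is at most $N^2Q^4e^{-Q}\le N^{-s}$. We show by induction that the run does not halt and that~\eqref{eq:inv} holds. The case $t=0$ is trivial because $\vu_0=\mathbf0$.

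Assume the claim for round $t-1$. Since $\cT$ only grows, $\norm{(\vu_{t-1})_{\cR_t}}_2\le2\tau_t\sqrt n$. By~\eqref{eq:rec}, \eqref{eq:omega}, and~\eqref{eq:clip},
\begin{equation}\label{eq:rest}
\norm{\vz_t-\bH\vu_{t-1}}_{[k]}\le\Big(\frac14+\frac1{16}+Q^{-1/2}\Big)\tau_t\sqrt n\le\frac12\tau_t\sqrt n .
\end{equation}
Together with~\eqref{eq:Hnorm}, this gives $\norm{\vz_t}_{[k]}\le5\rho\tau_t\sqrt n$. Hence $|\cZ_t|\le100\rho^2n$ and $|\cW_t|\le k$. It follows that~\eqref{eq:halt} does not occur, and the decoder does not abort.

The left-hand side of~\eqref{eq:inv} equals $\norm{(\vu_t)_{\cB'}}_2$. By~\eqref{eq:u}, \eqref{eq:filter}, and~\eqref{eq:rest},
\[
\norm{(\vu_t)_{\cB'}}_2\le\norm{(\vz_t)_{\cB'}}_2
\le\norm{\bH_{\cB',\,\cB_{t-1}\cap\cR_t}}\,\norm{(\vu_{t-1})_{\cR_t}}_2+\frac12\tau_t\sqrt n
\le\tau_t\sqrt n .
\]
This completes the induction and the proof of Lemma~\ref{lem:main}.

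\begin{thebibliography}{99}

\bibitem{DE} D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' \emph{Proc. Natl. Acad. Sci. USA}, vol.~100, 2003.

\bibitem{Tropp} J.~A. Tropp, ``On the conditioning of random subdictionaries,'' \emph{Appl. Comput. Harmon. Anal.}, vol.~25, 2008.

\bibitem{CR} E.~J. Cand\`es and J.~Romberg, ``Quantitative robust uncertainty principles and optimally sparse decompositions,'' \emph{Found. Comput. Math.}, vol.~6, 2006.

\bibitem{KDB} P.~Kuppinger, G.~Durisi, and H.~B\"olcskei, ``Where is randomness needed to break the square-root bottleneck?'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010, arXiv:1004.3878.

\bibitem{DS} D.~L. Donoho and P.~B. Stark, ``Uncertainty principles and signal recovery,'' \emph{SIAM J. Appl. Math.}, vol.~49, 1989.

\bibitem{DDD} I.~Daubechies, M.~Defrise, and C.~De~Mol, ``An iterative thresholding algorithm for linear inverse problems with a sparsity constraint,'' \emph{Comm. Pure Appl. Math.}, vol.~57, 2004.

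\bibitem{Dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth, ``Preserving statistical validity in adaptive data analysis,'' in \emph{Proc. ACM Symp. Theory Comput.}, 2015.

\bibitem{CWZ} T.~T. Cai, Y.~Wang, and L.~Zhang, ``The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy,'' \emph{Ann. Statist.}, vol.~49, 2021.

\bibitem{DKK} I.~Diakonikolas, G.~Kamath, D.~M. Kane, J.~Li, A.~Moitra, and A.~Stewart, ``Robust estimators in high dimensions without the computational intractability,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2016.

\bibitem{KKMR} J.~Kelner, F.~Koehler, R.~Meka, and D.~Rohatgi, ``Feature adaptation for sparse linear regression,'' in \emph{Adv. Neural Inf. Process. Syst.}, 2023.

\bibitem{KDB2} P.~Kuppinger, G.~Durisi, and H.~B\"olcskei, ``Uncertainty relations and sparse signal recovery for pairs of general signal sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, 2012.

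\bibitem{PBS} G.~Pope, A.~Bracher, and C.~Studer, ``Probabilistic recovery guarantees for sparsely corrupted signals,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{CP} E.~J. Cand\`es and Y.~Plan, ``Near-ideal model selection by $\ell_1$ minimization,'' \emph{Ann. Statist.}, vol.~37, 2009.

\bibitem{Chen} Z.~Chen, Y.~Zhang, Y.~Ji, Z.~Dong, and W.~Liu, ``A projection criterion for Gaussian phase transitions in basis pursuit,'' arXiv:2612.44452.

\bibitem{CMS} G.~Chandrasekaran, R.~Meka, and K.~Stavropoulos, ``Sparse linear regression is easy on random supports,'' arXiv:2511.06211.

\bibitem{BDFKK} J.~Bourgain, S.~Dilworth, K.~Ford, S.~Konyagin, and D.~Kutzarova, ``Explicit constructions of RIP matrices and related problems,'' \emph{Duke Math. J.}, vol.~159, 2011.

\bibitem{KM} C.~K\"ummerle and D.~G. Mixon, ``Explicit restricted isometries with $k=m^{2/3-o(1)}$,'' arXiv:2611.14475.

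\bibitem{SV} K.~Schnass and P.~Vandergheynst, ``Average performance analysis for thresholding,'' \emph{IEEE Signal Process. Lett.}, vol.~14, 2007.

\bibitem{Tao} T.~Tao, ``An uncertainty principle for cyclic groups of prime order,'' \emph{Math. Res. Lett.}, vol.~12, 2005.

\bibitem{Erdos} P.~Erd\H{o}s, ``On a lemma of Littlewood and Offord,'' \emph{Bull. Amer. Math. Soc.}, vol.~51, 1945.

\bibitem{AW} R.~Ahlswede and A.~Winter, ``Strong converse for identification via quantum channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, 2002.

\end{thebibliography}

\end{document}
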